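# WHAT FEEDBACK IS WORTH IN UNIVERSAL COMPRESSIVE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random projections can be collected before the candidate signals are known and used later to decide among them. We ask whether a sampler that is equally ignorant of the candidates can do better by reacting to its own observations, and we determine the optimal error exponents. With a fixed number of samples, feedback gains nothing in high dimension. With the same number of samples on average, it gives a strictly larger exponent. An optimal sampler takes random projections, briefly probes their back-projection, and starts over if the signal looks too weak. Beyond an explicit sampling ratio, the optimal error after $k$ samples drops from $e^{-\Theta(k)}$ to $e^{-\Theta(k^2)}$.

## 1. INTRODUCTION AND MOTIVATION

Haupt, Castro, Nowak, Fudge and Yeh [1] showed that $k$ noisy random projections identify one of $m$ unit-norm signals with an error probability that is exponentially small in $k$. Their sampler is universal: the list of candidates arrives only after sampling is over. This rules out matched filtering, but it does not rule out feedback. The sampler could still choose its next projection, or decide when to stop, from what it has already seen. Can feedback help to answer a question that has not yet been posed?

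Later work on compressive classification treats random or designed matrices [2, 3], including tight frames [4], and derives achievable exponents [5]. Those matrices are fixed in advance. Exact gains from feedback are known in active hypothesis testing [6, 7] and in channel coding [8, 9], but there the hypotheses or the codebook are used to steer or stop the experiment. For detecting and estimating an unknown vector, the limits of adaptive sensing are known up to constant or logarithmic factors [10, 11], which is too coarse to compare exponents. To our knowledge, the optimal exponent of an adaptive sampler that does not know the candidates has not been studied.

The answer rests on one observation. Two unit vectors are most easily confused when the data resemble their midpoint, and that midpoint is shorter than a unit vector. The sampler cannot tell which direction will matter, but it can notice that the signal looks too weak. We show that in high dimension this is the only useful role of feedback, and we solve the resulting test of amplitude exactly. The pattern of confirming and restarting is borrowed from Yamamoto and Itoh [9], although here there is no tentative decision to confirm.

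Throughout, $A^j$ is the $j$th row of $A$, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. The letter $c$ denotes a positive constant that may change from line to line and does not depend on $k$ or $n$.

Section 2 recalls the known bound, Section 3 states the new results, and Section 4 evaluates them on an example. Section 5 concludes. The proofs are in Sections 6 and 7.

## 2. COMPRESSIVE CLASSIFICATION BACKGROUND

Let $\mathcal F$ be a set of $m$ unit vectors in $\mathbb R^n$ whose pairwise squared distances are at least $d$. For an unknown $f\in\mathcal F$ we observe
$$y(j)=\alpha\langle A^j,f\rangle+w(j),$$
where the amplitude $\alpha>0$ is known and the $w(j)$ are i.i.d. Gaussian, scaled to have variance one. Put
$$S=\alpha^2/n,\qquad p=d/4,\qquad q=1-p .$$
Thus $S$ is the SNR, and $q$ is the squared length of the midpoint of two candidates at squared distance $d$.

When $A$ has $k$ rows with i.i.d. $\mathcal N(0,1/n)$ entries, Theorem 1 of [1] bounds the error probability of the least-squares rule by
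$$(m-1)(1+Sp)^{-k/2}.\tag{1}$$

## 3. MAIN RESULTS

A *sampler* chooses each row $A^j$, with $\|A^j\|\le1$, from past observations and private randomness. It halts at a stopping time $\tau$. It may know $\alpha$ and $d$, but not $\mathcal F$. The classifier then receives the rows, the observations and $\mathcal F$.

The sampler has *fixed budget* $k$ if $\tau\le k$ always. It has *average budget* $k$ if $\mathbb E\tau\le k$ for every unit vector $f$. Its *risk* is the worst-case error probability of the best classifier, over all two-element classes as above and both choices of the true signal. Let $R_{\rm fix}$ and $R_{\rm avg}$ be the infima of the risk under the two budgets.

We let $k,n\to\infty$ with $k/n\to\beta$. Define
$$\rho=\min(1,\beta),\qquad \lambda=S\max(1,\beta),\qquad \gamma=\frac{\rho\lambda}{1+\lambda},$$
and the functions
$$h(z)=z-1-\log z,\qquad J_\beta(z)=-\log z+\frac{1-\beta}{\beta}\log\frac{1-\beta}{1-\beta z},$$
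$$g_v(z)=\frac{1-v}{v}\cdot\frac{z}{1+z}-\log\frac{1+z}{1+vz}.$$
The two exponents are
$$E_0=\begin{cases}\frac12\log(1+Sp),&\beta=0,\\[2pt] \frac12\min_{0<z<1/\beta}\{Spz+J_\beta(z)\},&0<\beta<1,\\[2pt] \frac12Sp,&\beta>1,\end{cases}$$
$$E_1=\begin{cases}\frac12g_q(S),&\beta=0,\\[2pt] \frac1{2\beta}\sup_{0<v\le1}\{\rho\, g_v(\lambda)-h(q/v)\},&\beta>0.\end{cases}$$
Taking $v=q$ shows that $E_1>0$. As $v\to0$, the last expression in braces is $(\gamma-q)/v+\log(1/v)+O(1)$, so $E_1$ is finite exactly when $\gamma<q$. We omit $\beta=1$, where $E_0$ jumps if $Sp>1$.

**Theorem 1.** *Fix $S>0$ and $0<d<4$, and let $k,n\to\infty$ with $k/n\to\beta\in[0,\infty)\setminus\{1\}$.*

*(a) $-\frac1k\log R_{\rm fix}\to E_0$, and this exponent is attained without feedback.*

*(b) $-\frac1k\log R_{\rm avg}\to E_0+E_1$.*

*(c) If $\gamma>q$, then $-\log R_{\rm avg}=\Theta(k^2)$.*

*(d) If the average budget must also hold at amplitude $\alpha\sqrt q$, the optimal exponent at amplitude $\alpha$ is again $E_0$.*

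*The upper bounds on the error are attained by the least-squares rule. They extend to classes of any size $m$ with an extra factor $m-1$.*

The sampler attaining (b) does not use $d$. Put $\ell=\lceil k^{3/4}\rceil$, $k_1=k-2\ell$, $r=\min(k_1,n)$, $\bar\lambda=Sk_1/r$ and $\varepsilon=k^{-1/4}$. It repeats the following round.

1. Take $k_1$ samples. The rows are orthonormal if $k_1\le n$ and form a unit-norm tight frame [12] otherwise. In both cases they are rotated uniformly at random. Form the back-projection $Y=\sqrt{r/k_1}\,A^{\mathsf T}y$.
2. Take $\ell$ samples along $Y/\|Y\|$. Let $T$ be their average divided by $\sqrt S$.
3. Stop if
$$\|Y\|^2\ge(1-\varepsilon)r(1+\bar\lambda)\quad\text{and}\quad T\ge(1-\varepsilon)\frac{\sqrt{\bar\lambda}}{1+\bar\lambda}\|Y\|.\tag{2}$$
Otherwise discard the data and begin a new round.

Two cases of (b) have simple closed forms:
$$E_0+E_1=\frac12\left[\frac pq\cdot\frac{S}{1+S}+\log\frac{(1+Sp)(1+Sq)}{1+S}\right]\qquad(\beta=0),$$
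$$E_0+E_1=-\frac1{2\beta}\log\left(1-\frac{\beta Sp}{q}\right)\qquad(\beta>1,\ \beta Sp<q).$$
The second follows by substituting the maximizer $1/v=1/(q-\gamma)-\lambda$.

For $k\ll n$, then, the exponent in (1) is optimal among all fixed-budget adaptive samplers. Restarting with vanishing probability nevertheless beats it, by a factor that tends to $1/q$ at low SNR. For orthogonal candidates this factor is two. By (d), the gain depends on knowing the amplitude, although the simulations in [1] suggest that this knowledge matters little without feedback.

The threshold in (c) ties classification to reconstruction. The quantity $1-\gamma$ is the least normalized mean-squared error for an isotropic Gaussian signal. The condition $\gamma>q$ says that this error is below $d/4$, the square of half the minimum distance.

In fixed dimension, feedback helps even with a fixed budget, and it is worth exactly one dimension.

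**Theorem 2.** *Fix $n\ge2$, $S>0$ and $0<p\le1/2$, and admit only classes with $|\langle f_i,f_j\rangle|\le1-2p$ for $i\ne j$. As $k\to\infty$, the optimal fixed-budget exponent is $Sp/2$ without feedback and*
$$\frac{n}{n-1}\cdot\frac{Sp}{2}$$
*with feedback. The latter is attained by sampling orthogonally to the current back-projection.*

For $n=2$ this is the exponent of the matched filter, and the rule is the analogue of Wiseman's adaptive homodyne phase measurement [13].

## 4. NUMERICAL EXAMPLE

The sinusoid experiment of [1] has $S=2$ and $d=2$. The table gives the exponents of Theorem 1 for these values. The entries are evaluations of the formulas, not simulations.

| $\beta$ | Bound (1) | Fixed budget | Average budget |
|---|---|---|---|
| $0$ | 0.347 | 0.347 | 0.477 |
| $1/4$ | 0.347 | 0.364 | 0.559 |
| $1/2$ | 0.347 | 0.387 | 0.756 |
| $3/4$ | 0.347 | 0.421 | $\infty$ |

Here the error becomes superexponentially small while there are still fewer samples than dimensions.

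## 5. CONCLUSIONS

A sampler can profit from feedback without knowing the candidates. In high dimension its best exponent is the nonadaptive exponent plus the exponent of an optimal test against a weakened signal. That test needs only one adaptively chosen direction. The results are asymptotic, and we have not determined the optimal exponents when $m$ grows exponentially with $k$.

## 6. PROOF OF THEOREM 1

Write $x=\sqrt n f$, so that $y(j)=\sqrt S\langle A^j,x\rangle+w(j)$, and allow any $x\in\mathbb R^n$. A *record* consists of the sampler's randomness and its first $k$ rows and observations, with zero rows appended if it stops early. A single round of our sampler is treated in the same way. The law $P_x$ of the record has density
$$L_x=\exp\left(\langle b,x\rangle-\tfrac12x^{\mathsf T}Mx\right),\qquad b=\sqrt S A^{\mathsf T}y,\quad M=SA^{\mathsf T}A,$$
with respect to $P_0$. Note that $\operatorname{rank}M\le k$ and $\operatorname{tr}M\le Sk$.

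Let $U_t$ be the law of the record when $x$ is uniform on the sphere $\|x\|^2=nt$. Let $G_v$ be its law when $x\sim\mathcal N(0,vI)$.

### 6.1. Two estimates

**Lemma 1.** *Let $u$ be uniform on the unit sphere of $\mathbb R^N$, where $N=n-O(1)$, and put $W_{r,N}=(N/r)\sum_{i\le r}u_i^2$. Suppose that $\beta<1$ and $r/k\to1$, or that $\beta>1$ and $r=N$. Then*
$$\mathbb E\exp\left(-\tfrac k2(Sp+o(1))W_{r,N}\right)=e^{-kE_0+o(k)}.$$

*Proof.* If $r=N$, then $W_{r,N}=1$. Otherwise $W_{r,N}$ is a scaled beta variable, with density proportional to $z^{r/2-1}(1-rz/N)^{(N-r)/2-1}$. Divide this by its value at $z=1$, take the logarithm, and multiply by $-2/k$. The result converges locally uniformly to $J_\beta(z)$, where $J_0=h$. The limit has minimum $0$, at $z=1$.

Apply Laplace's method to the expectation and to the normalizing integral. Log-concavity controls the tails of both. The resulting exponent is $\frac12\min_z\{Spz+J_\beta(z)\}=E_0$. ∎

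**Lemma 2.** *For any sampler, any event $\mathcal E$ of the record, $t,t'\in[0,1]$ and $z>0$,*
$$\sqrt{-\log U_{t'}(\mathcal E)}\le\sqrt{-\log U_t(\mathcal E)}+\sqrt{Skn},\tag{3}$$
$$G_{t/z}(\mathcal E)\ge ck^{-1/2}\exp\left\{-\tfrac n2h(z)-\left(\sqrt{-\log U_t(\mathcal E)}+\sqrt S\right)^2\right\}.\tag{4}$$

*Proof.* Suppose $Sk\|x-x'\|^2\le V$. Under $P_{x'}$, the ratio $L_x/L_{x'}$ is a Gaussian exponential martingale whose total conditional variance is at most $V$. For $\theta>1$, its $\theta$th moment is therefore at most $e^{\theta(\theta-1)V/2}$. Hölder's inequality, optimized over $\theta$, gives
$$\sqrt{-\log P_{x'}(\mathcal E)}\le\sqrt{-\log P_x(\mathcal E)}+\sqrt{V/2}.\tag{5}$$
The same argument applies when $x$ and $x'$ are fixed multiples of a common uniformly random direction. This proves (3).

Under $G_{t/z}$ we have $\|x\|^2=ntX/z$, where $nX\sim\chi_n^2$ is independent of the direction. By Stirling's formula, $\log X$ has density
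$$s\mapsto\kappa_ne^{-nh(e^s)/2},\qquad \kappa_n\asymp\sqrt n.\tag{6}$$
Consider the window $|\log(X/z)|\le(nk)^{-1/2}$. On the half of it that points toward $X=1$, we have $nh(X)\le nh(z)+1$. The window therefore has probability at least $ck^{-1/2}e^{-nh(z)/2}$. Inside it, $x$ is within $k^{-1/2}$ of the sphere $\|x\|^2=nt$. Applying (5) conditionally on $X$, with $V=S$, proves (4). ∎

### 6.2. Reduction to a test of amplitude

Two rescaled candidates at squared distance $4np'$ can be written as $x_\pm=C\pm D$, where
$$C=\sqrt{n(1-p')}\,u,\qquad D=\sqrt{np'}\,u',$$
and $u,u'$ are orthonormal. With $\zeta=b-MC$,
$$L_{x_\pm}=L_C\exp\left(\pm\langle\zeta,D\rangle-\tfrac12D^{\mathsf T}MD\right).\tag{7}$$
Under $P_C$ we have $\zeta=\sqrt S A^{\mathsf T}w$. The law $P_C$ does not involve $D$, however adaptive the sampler is.

**Lemma 3.** *Every sampler has risk at least*
$$e^{-kE_0-o(k)}\left(U_q(\tau\le k)-e^{-k^3}\right).$$

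*Proof.* Take $p'=p$, and let $(u,u')$ be a uniformly random orthonormal pair. For each pair, the two error probabilities sum to at least $\int_{\{\tau\le k\}}\min(L_{x_+},L_{x_-})\,dP_0$. By (7), the risk is at least
$$\tfrac12\,\mathbb E\left[\mathbf 1_{\{\tau\le k\}}\exp\left(-|\langle\zeta,D\rangle|-\tfrac12D^{\mathsf T}MD\right)\right],\tag{8}$$
where the record is drawn from $P_C$. Given $C$ and the record, $D$ is uniform on its sphere in $C^\perp$.

Condition on $C$ and the record. Choose a unit vector $e\in C^\perp$ parallel to the projection of $\zeta$ onto $C^\perp$, and write
$$D=\xi e+\sqrt{1-\xi^2/(np)}\,D'.$$
Here $D'$ is uniform on the sphere of radius $\sqrt{np}$ in $\{C,e\}^\perp$ and is independent of $\xi$. Averaging over the sign of $\xi$ turns the cross term of $D^{\mathsf T}MD$ into a hyperbolic cosine, which is at least one. The conditional mean of the exponential in (8) is thus at least
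$$\mathbb E\,e^{-\|\zeta\||\xi|-Sk\xi^2/2}\cdot\mathbb E\,e^{-D'^{\mathsf T}MD'/2}.$$

The density of $\xi$ is bounded below on a fixed neighborhood of zero. Hence the first factor is at least $c/(\|\zeta\|+\sqrt k)$.

For the second factor, put $N=n-2$ and $r'=\min(k,N)$. The compression of $M$ to $\{C,e\}^\perp$ has at most $r'$ nonzero eigenvalues, with sum at most $Sk$. The factor is a symmetric, convex, decreasing function of these $r'$ eigenvalues, so it is smallest when they all equal $Sk/r'$. By Lemma 1 it is at least $e^{-kE_0-o(k)}$.

Finally, $\|\zeta\|\le\sqrt{Sk}\,\|w\|$, and $\Pr(\|w\|>k^2)\le e^{-k^3}$ for large $k$. ∎

**Lemma 4.** *Let $\mathcal A$ be the event (2) in one round of the sampler of Section 3. Uniformly over $p'\in[p,1]$,*
$$P_{x_+}(\mathcal A,\ L_{x_-}\ge L_{x_+})\le e^{-kE_0+o(k)}\,U_{1-p'}(\mathcal A).$$
*The same bound holds for Step 1 alone, with $\mathcal A$ the sure event.*

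*Proof.* By (7), the left side is at most
$$\int_{\mathcal A}\sqrt{L_{x_+}L_{x_-}}\,dP_0=\int_{\mathcal A}e^{-D^{\mathsf T}MD/2}\,dP_C.\tag{9}$$
The sampler is rotation invariant, so we may average (9) over $(u,u')$.

Let $H$ be the row space in Step 1 and $\Pi_H$ the projection onto it. Then $M\succeq\bar\lambda\Pi_H$, and $H\cap u^\perp$ has dimension at least $r-1$. Given $u$ and the record, $D^{\mathsf T}MD$ therefore stochastically dominates
$$\bar\lambda np\,\frac{r-1}{n-1}W_{r-1,n-1}=k(Sp+o(1))W_{r-1,n-1}.$$
Lemma 1 completes the proof. ∎

### 6.3. Performance of the test (2)

**Lemma 5.** *For large $k$ the sampler of Section 3 has average budget $k$, and*
$$\liminf\ -\tfrac1k\log\sup_{0\le t\le q}U_t(\mathcal A)\ge E_1.$$

*Proof.* We have $Y=\sqrt{\bar\lambda}\,\Pi_Hx+Z$, where $Z$ is standard Gaussian on $H$. Given $x$ and Step 1, $T$ is Gaussian with mean $\langle Y,x\rangle/\|Y\|$ and variance $1/(S\ell)$.

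Suppose $\|x\|^2=n$. Then $\|\Pi_Hx\|^2$ has mean $r$ and variance at most $2r$. It follows that $\|Y\|^2$ and $T\|Y\|$ have means $r(1+\bar\lambda)$ and $r\sqrt{\bar\lambda}$, and variances $O(r)$. By Chebyshev's inequality, (2) fails with probability $O(1/(\varepsilon^2r))=O(k^{-1/2})$. The rounds are i.i.d., so for large $k$
$$\mathbb E\tau=\frac{k-\ell}{1-O(k^{-1/2})}\le k.$$

Now fix $v\in(0,1)$ and consider $G_{v'}$ with $0\le v'\le v$. Here $\|Y\|^2\sim(1+v'\bar\lambda)\chi_r^2$. By the Chernoff bound, the first condition in (2) has probability at most
$$\exp\left\{-\frac r2\,h\!\left(\frac{1+\lambda}{1+v\lambda}\right)+o(k)\right\}.$$
Given Step 1 alone, $T$ is Gaussian with
$$\text{mean }\ \frac{v'\sqrt{\bar\lambda}}{1+v'\bar\lambda}\|Y\|\qquad\text{and variance }\ \frac{v'}{1+v'\bar\lambda}+\frac1{S\ell}.$$
Both increase with $v'$. When the first condition holds, the second therefore has conditional probability at most
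$$\exp\left\{-\frac r2\cdot\frac{\lambda(1-v)^2}{v(1+\lambda)(1+v\lambda)}+o(k)\right\}.$$
Direct calculation gives
$$h\!\left(\frac{1+\lambda}{1+v\lambda}\right)+\frac{\lambda(1-v)^2}{v(1+\lambda)(1+v\lambda)}=g_v(\lambda).$$
Hence $G_{v'}(\mathcal A)\le e^{-rg_v(\lambda)/2+o(k)}$, uniformly in $v'\le v$.

Apply (4) with $z=q/v$. For $t\le q$ we have $t/z\le v$, so
$$-\log U_t(\mathcal A)\ge\tfrac r2g_v(\lambda)-\tfrac n2h(q/v)-o(k)$$
uniformly in $t$. Take $v=q$ if $\beta=0$, and the supremum over $v$ otherwise. ∎

### 6.4. No adaptive test does better

**Lemma 6.** *Suppose $\gamma<q$. For any sampler and any event $\mathcal E$ of the record with $U_1(\mathcal E)\ge1/(k+1)$,*
$$U_q(\mathcal E)\ge e^{-kE_1-o(k)}.$$

*Proof.* Under $G_v$, for any sampler, the posterior of $x$ is $\mathcal N(\mu_v,\Sigma_v)$, where
$$\Sigma_v=(M+I/v)^{-1},\qquad\mu_v=\Sigma_vb,\qquad \frac{dG_v}{dP_0}=\frac{e^{b^{\mathsf T}\Sigma_vb/2}}{\det(I+vM)^{1/2}}.\tag{10}$$
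Let $\lambda_i$ be the eigenvalues of $M$ and put $r_0=\min(k,n)$. Define
$$\Gamma=\operatorname{tr}(I-\Sigma_1)=\sum_i\frac{\lambda_i}{1+\lambda_i}.$$
Then $\Gamma\le k$, and concavity gives $\Gamma\le n(\gamma+o(1))$.

*Typical records.* Fix $\delta\in(0,1/2)$. Conditioning on the record under $G_1$ gives
$$\begin{aligned}1&=(1-\delta)^{n/2}\,\mathbb Ee^{\delta\|x\|^2/2}\\&\ge\mathbb E\left[e^{\delta\|\mu_1\|^2/2}\det\left(I+\frac{\delta(I-\Sigma_1)}{1-\delta}\right)^{-1/2}\right]\\&\ge\mathbb E\exp\left\{\frac\delta2\left(\|\mu_1\|^2-\frac{\Gamma}{1-\delta}\right)\right\}.\end{aligned}$$
By Markov's inequality, outside an event of $G_1$-probability at most $e^{-\delta^2k/2}$,
$$\|\mu_1\|^2\le\Gamma+3\delta k.\tag{11}$$
Also, outside an event of $G_1$-probability $O(e^{-cn})$,
$$\|\mu_1\|^2+\operatorname{tr}\Sigma_1\ge nq.\tag{12}$$
Indeed, if (12) fails, Markov's inequality gives the event $\|x\|^2\le n(1+q)/2$ posterior probability at least $(1-q)/(1+q)$. Its prior probability is at most $e^{-cn}$.

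By (4) with $t=z=1$, we have $G_1(\mathcal E)\ge e^{-o(k)}$. Let $\mathcal E'$ be the part of $\mathcal E$ on which (11) and (12) hold. Since $k=O(n)$, we also have $G_1(\mathcal E')\ge e^{-o(k)}$. It remains to bound $dU_q/dG_1$ from below at each record in $\mathcal E'$.

*Choice of variance.* Fix such a record. By (12) and continuity, some $v\in(0,1]$ satisfies
$$\|\mu_v\|^2+\operatorname{tr}\Sigma_v=nq.$$
Put $\eta=(q-\gamma)/2$. For small $\delta$ and large $k$, (11) gives $\|\mu_v\|^2\le\|\mu_1\|^2\le n(q-\eta)$. Hence $\operatorname{tr}\Sigma_v\ge\eta n$, and in particular $v\ge\eta$.

*From the Gaussian prior to the sphere.* Let $\pi_0$ and $\pi_1$ be the densities of $\|x\|^2$ under $\mathcal N(0,vI)$ and $\mathcal N(\mu_v,\Sigma_v)$, respectively. Bayes' rule, in its Savage–Dickey form, gives
$$\frac{dU_q}{dG_v}=\frac{\pi_1(nq)}{\pi_0(nq)}.$$
This is an identity in $(b,M,v)$, so it is harmless that $v$ depends on the record. By (6), $\pi_0(nq)=O(n^{-1/2})e^{-nh(q/v)/2}$.

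We claim that $\pi_1(nq)\ge cn^{-1/2}$. We know that $\Sigma_v\preceq I$, $\|\mu_v\|^2\le n$ and $\operatorname{tr}\Sigma_v^2\ge\eta^2n$. So $\pi_1$ has mean $nq$ and variance in $[2\eta^2n,6n]$. Its $j$th cumulant is
$$2^{j-1}(j-1)!\left(\operatorname{tr}\Sigma_v^j+j\,\mu_v^{\mathsf T}\Sigma_v^{j-1}\mu_v\right)=O_j(n).$$
After standardization it therefore converges to $\mathcal N(0,1)$ along any sequence of such records. Its characteristic function has modulus at most
$$\det(I+4\omega^2\Sigma_v^2)^{-1/4}\le(1+4\omega^2)^{-\eta^2n/4}.$$
For large $n$, the standardized characteristic function is thus dominated by $(1+\eta^2\omega^2/6)^{-1}$. By Fourier inversion and dominated convergence, the standardized density at zero tends to $(2\pi)^{-1/2}$. This proves the claim, and so
$$\frac{dU_q}{dG_v}\ge c\,e^{nh(q/v)/2}.\tag{13}$$

*Comparison of Gaussian priors.* We have
$$\Sigma_1-\Sigma_v=\frac{1-v}{v}\Sigma_1\Sigma_v\preceq\frac{1-v}{v}\Sigma_1^2.$$
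By (10) and (11),
$$2\log\frac{dG_1}{dG_v}\le\frac{1-v}{v}\|\mu_1\|^2-\sum_i\log\frac{1+\lambda_i}{1+v\lambda_i}\le\sum_ig_v(\lambda_i)+\frac{3\delta k}{\eta}.$$
Now $g_v(0)=0$, and
$$g_v'(z)=\frac{(1-v)^2}{v(1+z)^2(1+vz)}$$
is nonnegative and nonincreasing. Hence $\sum_ig_v(\lambda_i)\le r_0\,g_v(Sk/r_0)$. Together with (13), this gives, on $\mathcal E'$,
$$\log\frac{dG_1}{dU_q}\le\frac12\max_{\eta\le v\le1}\left\{r_0\,g_v(Sk/r_0)-nh(q/v)\right\}+\frac{3\delta k}{2\eta}+O(1).$$
The first term is at most $kE_1+o(k)$. For $\beta>0$ this follows from uniform convergence on $[\eta,1]$. For $\beta=0$, the fact that $n/k\to\infty$ forces the maximizer to tend to $q$. Integrate over $\mathcal E'$, and let $\delta\to0$ after $k\to\infty$. ∎

### 6.5. Completion of the proof

(a) With a fixed budget, $U_q(\tau\le k)=1$, so Lemma 3 gives the lower bound on the risk. Step 1 alone attains it, by Lemma 4.

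(b) With an average budget, Markov's inequality gives $U_1(\tau\le k)\ge1/(k+1)$. If $E_1<\infty$, Lemmas 3 and 6 show that the exponent is at most $E_0+E_1$.

For the other direction, apply least squares to the last round of the sampler of Section 3. The rounds are i.i.d., so the error probability is $P_x(\mathcal A,\text{error})/P_x(\mathcal A)$. The denominator tends to one. By the union bound and Lemma 4, the numerator is at most
$$(m-1)\,e^{-kE_0+o(k)}\sup_{t\le q}U_t(\mathcal A).$$
Lemma 5 finishes the argument, including the case $E_1=\infty$.

(c) Here $\beta>0$, so $n\asymp k$. By (3), $U_q(\tau\le k)\ge e^{-O(k^2)}$. Lemma 3 then gives $R_{\rm avg}\ge e^{-O(k^2)}$.

For the upper bound, run the sampler with $\ell=\lceil\delta k\rceil$. Choose $\delta>0$ so small that $r\bar\lambda/(n(1+\bar\lambda))$ still has a limit larger than $q$. The budget calculation in Lemma 5 still applies. Condition (2) forces
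$$T\ge(1-\varepsilon)^{3/2}\sqrt{r\bar\lambda/(1+\bar\lambda)}\ge\sqrt{nq}+c\sqrt n.$$
Under $U_t$ with $t\le q$, given $x$ and Step 1, $T$ is Gaussian with mean at most $\sqrt{nq}$ and variance $1/(S\ell)$. Hence $U_t(\mathcal A)\le e^{-ck^2}$. By (9), the error probability is at most $(m-1)e^{-ck^2}$.

(d) Markov's inequality now gives $U_q(\tau\le k)\ge1/(k+1)$ directly. Lemma 3 bounds the exponent by $E_0$, and Step 1 alone attains it. ∎

## 7. PROOF OF THEOREM 2

The random pair in (8) has inner product $1-2p$ before rescaling, so it is admissible. Since $\zeta$ is a sum of martingale differences, $\mathbb E\|\zeta\|^2\le Sk$, and hence $\mathbb E|\langle\zeta,D\rangle|\le\sqrt{nSk}$. Given $C$ and the record, $D$ is isotropic in $n-1$ dimensions, so
$$\mathbb E\,D^{\mathsf T}MD\le\frac{npSk}{n-1}.$$
Jensen's inequality in (8) gives
$$R_{\rm fix}\ge\frac12\exp\left(-\frac{n}{n-1}\cdot\frac{Spk}{2}-\sqrt{nSk}\right).$$
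Without feedback, $M$ is independent of $D$, which is isotropic in $\mathbb R^n$. Then $\mathbb E\,D^{\mathsf T}MD\le Spk$, and the exponent is at most $Sp/2$. By (9) with $\mathcal A$ the sure event, repeating an orthonormal basis attains this value.

With feedback, sample in $\lfloor k/(n-1)\rfloor$ blocks. Before each block choose a unit vector $e$ parallel to the current $b$, arbitrary if $b=0$, and use an orthonormal basis of $e^\perp$ as the rows. Each increment of $b$ is orthogonal to its current value, so at the end $\|b\|^2=S\|y\|^2$.

An admissible pair $C\pm D$ has $C\perp D$ and $\min(\|C\|^2,\|D\|^2)\ge np$. Each block therefore increases $C^{\mathsf T}MC+D^{\mathsf T}MD$ by
$$S\left(\|C\|^2+\|D\|^2-\langle e,C\rangle^2-\langle e,D\rangle^2\right)\ge Snp.$$
The pairwise error probability of least squares is at most
$$\begin{aligned}\int\sqrt{L_{x_+}L_{x_-}}\,dP_0&=\int e^{\langle b,C\rangle-(C^{\mathsf T}MC+D^{\mathsf T}MD)/2}\,dP_0\\&\le\exp\left(-\frac{Snp}{2}\left\lfloor\frac{k}{n-1}\right\rfloor\right)\int e^{\sqrt{nS}\,\|y\|}\,dP_0.\end{aligned}$$
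Under $P_0$ the vector $y$ is standard Gaussian. By Gaussian concentration, the last integral is at most $e^{\sqrt{nSk}+nS/2}=e^{o(k)}$. This matches the lower bound. ∎
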